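# A purity bound for entanglement-free learning of a bosonic random displacement channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Oh *et al.* that learning an $n$-mode random displacement channel without entanglement takes exponentially many samples. The proof rebuilds the channel's output from the transpose of its input and a two-mode squeezed vacuum, one arm of which is kept as a reference. The information in any measurement outcome is then bounded by the purity of the reference, times an exponentially small factor. Since purity is at most one, the theorem follows. It holds for adaptive schemes with arbitrary inputs and measurements, with a slightly larger base of the exponential and no restriction on $n$.

---

Quantum memory can reduce exponentially the number of experiments needed to learn a physical system [1–3]. For qubits, the basic lower bounds have a simple source. One compares the unknown channel with the completely depolarizing channel, and uses the fact that the squared Pauli expectations of a state sum to its purity times the dimension [3].

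Bosonic modes have no completely depolarizing channel. Oh *et al.* [4] nevertheless proved an exponential separation for random displacement channels, which was later demonstrated with photons [5]. Related separations are known for bosonic states [6] and for general channels [7]. The upper bound of Ref. [4] is a direct application of Hoeffding's inequality. Its main theorem is the lower bound for entanglement-free schemes.

The proof of that theorem has two halves. The first reduces learning to the mean square of a single-round likelihood ratio. The second bounds this quantity, which is a quotient of two phase-space integrals, each depending on the input and the measurement. To do so, Ref. [4] passes to pure inputs and rank-one measurements, takes two copies of each, and convolves their Wigner functions. It then compares two thermal-type operators in two parameter regimes, following Ref. [8]. Kannan *et al.* [9] recently simplified the first half within a general framework, in which the same quantity reappears.

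In this work, we replace the second half by the inequality $\operatorname{Tr}\hat\omega^2\le1$. We show that the quotient is an expectation value in a conditional quantum state $\hat\omega$. Its denominator is just the normalization of that state and never has to be estimated. The hard channels, the Gaussian prior and the testing argument are those of Ref. [4], which builds on Refs. [1,2]. We prove everything we need about them.

***Problem Setup.—*** Let $\hat D(\alpha)=\exp(\alpha\cdot\hat a^\dagger-\alpha^*\cdot\hat a)$ for $\alpha\in\mathbb C^n$. A probability density $p$ defines a random displacement channel and its characteristic function,

$$
\Lambda(\hat\rho)=\int d^{2n}\alpha\,p(\alpha)\hat D(\alpha)\hat\rho\hat D^\dagger(\alpha),\qquad
\lambda(\beta)=\int d^{2n}\alpha\,p(\alpha)e^{\alpha^\dagger\beta-\beta^\dagger\alpha}.
$$

An *entanglement-free scheme* runs for $N$ rounds. In each round it prepares an $n$-mode state, applies $\Lambda$ once, and measures the output destructively. The state and the POVM are arbitrary and may depend on earlier outcomes. Afterwards the scheme is given a query $\beta$ and estimates $\lambda(\beta)$ from its classical record. We say that it *succeeds on* $\Lambda$ if, for each query with $|\beta|^2\le\kappa n$, its error is at most $\epsilon$ with probability at least $2/3$.

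For a trace-class operator $\hat O$, write $\chi_O(\beta)=\operatorname{Tr}[\hat O\hat D(\beta)]$. The Weyl relations give $\chi_{\Lambda(\rho)}=\lambda\chi_\rho$. Parseval's identity [10] reads

$$
\frac1{\pi^n}\int d^{2n}\beta\,|\chi_O(\beta)|^2=\operatorname{Tr}[\hat O^\dagger\hat O],\tag{1}
$$

so $\chi_O$ determines $\hat O$. We also use the characteristic function of $n$ two-mode squeezed vacuum (TMSV) states with squeezing $r$ [11],

$$
g(\xi,\zeta)=\exp\!\Big[-\tfrac12(|\xi|^2+|\zeta|^2)\cosh2r+\operatorname{Re}(\xi\cdot\zeta)\sinh2r\Big].\tag{2}
$$

Fix $0<\epsilon\le0.24$ and $s>0$, and put $\epsilon_0=\epsilon/0.98$. The three-peak channels $\Lambda_\gamma$, $\gamma\in\mathbb C^n$, of Ref. [4] (where $s$ is written $2\sigma^2$) are given by

$$
\begin{aligned}
p_\gamma(\alpha)&=(s/\pi)^ne^{-s|\alpha|^2}\big[1+4\epsilon_0\sin(2\operatorname{Im}\alpha^\dagger\gamma)\big],\\
\lambda_\gamma(\beta)&=e^{-|\beta|^2/s}+2i\epsilon_0\big(e^{-|\beta-\gamma|^2/s}-e^{-|\beta+\gamma|^2/s}\big).
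\end{aligned}\tag{3}
$$

Each $p_\gamma$ is a probability density because $4\epsilon_0<1$ and the sine is odd. We draw $\gamma$ from the Gaussian density $(\pi t)^{-n}e^{-|\gamma|^2/t}$, where $t>0$.

***Simulation.—*** We first move all dependence on $\gamma$ from the channel to an observable on an $n$-mode reference system $R$. The output modes are denoted by $B$.

**Lemma 1.** *Let $s^2+2st\le1$. There are bounded Hermitian operators $\hat X_\gamma=-\hat X_{-\gamma}$ on $R$ with the following properties. For every input state $\hat\rho$ there is a state $\hat\Omega_\rho$ on $RB$ such that*

$$
\Lambda_\gamma(\hat\rho)=\operatorname{Tr}_R\big[\hat\Omega_\rho\,(1+\hat X_\gamma)\big]\quad\text{for all }\gamma.\tag{4}
$$

*Moreover, every state $\hat\omega$ on $R$ satisfies*

$$
\mathbb E_\gamma\big(\operatorname{Tr}[\hat\omega\hat X_\gamma]\big)^2\le16\epsilon_0^2\Big(1+\frac{2t}{1+s}\Big)^{-n}.\tag{5}
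$$

*Proof.* Define $u,c>0$ by

$$
u^2=\frac2{1-s^2},\qquad c^2=\frac1t+\frac2{1+s}.
$$

Then $c^2-u^2=1/t-su^2$, which is nonnegative by hypothesis. The Fock-basis transpose $\hat\rho^T$ is a state, so the following circuit prepares a state $\hat\Omega_\rho$.

1. Prepare $RB$ in TMSV states with $\cosh2r=1/s$, so that $\sinh 2r=\sqrt2/(su)$.
2. Amplify $B$ by the two-mode squeezer $\hat b\mapsto\sqrt2\,\hat b+\hat e^\dagger$, with the idler modes $\hat e$ in the state $\hat\rho^T$. Discard the idler.
3. Send $R$ through a pure-loss channel of transmission $u^2/c^2$.

In the Heisenberg picture, step 2 turns $\hat D(\beta)$ into $\hat D(\sqrt2\beta)\otimes\hat D(-\beta^*)$. Since $\hat D(-\beta^*)=\hat D(\beta)^T$, the idler contributes the factor $\chi_\rho(\beta)$. Step 3 turns $\hat D(c\gamma^*)$ into $e^{-(c^2-u^2)|\gamma|^2/2}\hat D(u\gamma^*)$. Using $u^2/2=1+s^2u^2/2$ in Eq. (2), the TMSV states contribute

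$$
g(u\gamma^*,\sqrt2\beta)=e^{-|\beta-\gamma|^2/s}\,e^{-su^2|\gamma|^2/2}.
$$

The product of the three factors is

$$
\operatorname{Tr}\big[\hat\Omega_\rho\,\hat D(c\gamma^*)\otimes\hat D(\beta)\big]
=e^{-|\gamma|^2/(2t)}\,e^{-|\beta-\gamma|^2/s}\,\chi_\rho(\beta).\tag{6}
$$

Now set

$$
\hat X_\gamma=2i\epsilon_0\,e^{|\gamma|^2/(2t)}\big[\hat D(c\gamma^*)-\hat D(-c\gamma^*)\big].
$$

By Eq. (6) at $0$ and $\pm\gamma$, the right side of Eq. (4) has characteristic function $\lambda_\gamma\chi_\rho$. So does the left side, which proves Eq. (4).

For Eq. (5), note that $|\operatorname{Tr}[\hat\omega\hat X_\gamma]|\le4\epsilon_0e^{|\gamma|^2/(2t)}|\chi_\omega(c\gamma^*)|$. After squaring, the exponential cancels the Gaussian weight of $\gamma$, and Eq. (1) gives

$$
\mathbb E_\gamma\big(\operatorname{Tr}[\hat\omega\hat X_\gamma]\big)^2
\le\frac{16\epsilon_0^2}{(\pi t)^n}\int d^{2n}\gamma\,|\chi_\omega(c\gamma^*)|^2
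=\frac{16\epsilon_0^2}{(tc^2)^n}\operatorname{Tr}\hat\omega^2 .
$$

Finally, $\operatorname{Tr}\hat\omega^2\le1$ and $tc^2=1+2t/(1+s)$. ∎

***Lower bound.—*** We can now prove the main theorem.

**Theorem 1.** *Let $n\ge1$, $\kappa>0$ and $0<\epsilon\le0.24$. An entanglement-free scheme that succeeds on every $n$-mode random displacement channel needs*

$$
N\ge0.01\,\epsilon^{-2}(1+2\kappa)^n .
$$

This implies Theorem 2 of Ref. [4], which assumes $n\ge8$ and has $1.98\kappa$ in place of $2\kappa$.

*Proof.* Fix $s,t$ as in Lemma 1. Let $P_\gamma$ be the distribution of the record $o=(o_1,\dots,o_N)$ under $\Lambda_\gamma$, and let $\mathbb E_o$ denote the average over $P_0$. We write outcomes as discrete. For continuous outcomes, ratios are read as densities (SM S1).

Suppose that round $k$ uses the input $\hat\rho$ and returns the outcome with POVM element $\hat M$. By Eq. (4) and $\hat X_0=0$, the positive operator $\operatorname{Tr}_B[\hat\Omega_\rho(1\otimes\hat M)]$ has trace $P_0(o_k|o_{<k})$. Write it as $P_0(o_k|o_{<k})\,\hat\omega_k$. The state $\hat\omega_k$ depends on the record but not on $\gamma$. Applying Eq. (4) in every round gives

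$$
P_{\pm\gamma}(o)=P_0(o)\prod_{k=1}^N(1\pm x_k),\qquad x_k=\operatorname{Tr}[\hat\omega_k\hat X_\gamma].
$$

Whenever $P_0(o)>0$, both $1\pm x_k$ are ratios of probabilities, so $|x_k|\le1$. The AM–GM inequality then yields

$$
\frac{P_\gamma(o)+P_{-\gamma}(o)}2\ \ge\ P_0(o)\prod_k\sqrt{1-x_k^2}\ \ge\ P_0(o)\Big(1-\sum_kx_k^2\Big).\tag{7}
$$

Call $\gamma$ *good* if $s\le|\gamma|^2\le\kappa n$. A good $\gamma$ is an allowed query, and since $1-e^{-4}>0.98$,

$$
|\lambda_{\pm\gamma}(\gamma)-\lambda_0(\gamma)|=2\epsilon_0\big(1-e^{-4|\gamma|^2/s}\big)>2\epsilon .
$$

Consider the event that the answer to this query lies within $\epsilon$ of $\lambda_0(\gamma)$. It has probability at least $2/3$ under $P_0$ and at most $1/3$ under each of $P_{\pm\gamma}$. Summing Eq. (7) over this event gives

$$
\mathbb E_o\sum_kx_k^2\ge\frac13\qquad\text{for every good }\gamma .
$$

Average over $\gamma$, and apply Eq. (5) to each $\hat\omega_k$. The result is

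$$
N\ \ge\ \frac{0.98^2}{48\,\epsilon^2}\Big(1+\frac{2t}{1+s}\Big)^n\Pr\big[s\le|\gamma|^2\le\kappa n\big].\tag{8}
$$

It remains to bound the probability. The variable $z=|\gamma|^2/t$ has density proportional to $z^{n-1}e^{-z}$, so $y=\log(z/n)$ has density $h(y)\propto e^{n(y-e^y)}$. For $y\ge0$ we have $h(y)/h(-y)=e^{2n(y-\sinh y)}\le1$. Hence

$$
\Pr\big[|\gamma|^2\le tn\big]\ge\tfrac12,\tag{9}
$$

which is the familiar fact that the median of a gamma distribution is at most its mean. Take $t=\kappa$ and let $s\to0$ in the numerical inequality (8). Since $0.98^2/96>0.01$, the theorem follows. ∎

***Extensions.—*** The proof has two free parameters, and it uses the absence of entanglement only to ensure that the transposed input is a state. This gives three further statements, proved in SM S2.

**Theorem 2.** *Let $\kappa>0$ and $0<\epsilon\le0.24$.*

*(a) Let $n\ge8$, $0<s\le t\le\kappa$ and $s^2+2st\le1$. An entanglement-free scheme that succeeds on all the channels (3) with this fixed $s$ needs $N\ge0.01\,\epsilon^{-2}\big(1+\frac{2t}{1+s}\big)^n$.*

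*(b) If $\kappa<1/2$, a scheme as in Theorem 1 needs $N\ge0.007\,\epsilon^{-2}n^{-1/2}e^{2\kappa n}$.*

*(c) Theorem 1 still holds if each round may use a fresh ancilla, measured jointly with the output, provided the joint input state has positive partial transpose.*

Part (a) with $t=0.99\kappa$ is the bound for finite-energy channels proved in the supplement of Ref. [4]. Part (b) shows that the vacuum-and-heterodyne scheme of Ref. [4], which uses $O(\epsilon^{-2}e^{2\kappa n})$ samples, is optimal up to a factor $O(\sqrt n)$ when $\kappa<1/2$. Part (c) is a bosonic counterpart of a result of Kang, Jeon and Oh [12], who treat Pauli channels under the more general reduction criterion.

***Discussion.—*** The bosonic lower bound has the same source as the qubit one: Parseval's identity and the bound on purity. The only extra ingredient is the Gaussian identity (6). The argument involves one copy of the input and treats mixed states and general POVMs directly. It needs no Wigner functions, operator spectra or case distinction. Equation (9) also replaces a tail estimate that Ref. [4] checks numerically up to $n=14000$.

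The parts of the circuit are well known. Trading a classical random choice for an entangled reference is standard in quantum key distribution [13]. The phase conjugation of an amplifier's idler is described in Ref. [14], and the phase-space form of transposition underlies the separability criterion of Ref. [15]. Our contribution is to combine them into Lemma 1.

The circuit also shows where entanglement helps. If the probe is half of a TMSV state, its partial transpose is not positive. Then $\hat\omega_k$ need not be a state, and $\operatorname{Tr}\hat\omega_k^2$ can exceed one. Like Ref. [4], we have not treated schemes that concatenate several channel uses before measuring.

---

# Supplemental Material

## S1. General measurement outcomes

Let $\hat M$ be a POVM on a standard Borel space. Then $\hat W(S)=\operatorname{Tr}_B[\hat\Omega_\rho(1\otimes\hat M(S))]$ is a measure with positive trace-class values, and its trace is the outcome distribution $P_0$. The Radon–Nikodym theorem, applied to its Fock matrix elements, gives

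$$
\hat W(do)=\hat\omega(o)P_0(do).
$$

For almost every $o$, the matrix $\hat\omega(o)$ is a state. Positivity follows by testing on the countably many finitely supported vectors with rational real and imaginary parts. Unit trace follows by summing the diagonal. Equation (4) now reads

$$
P_\gamma(do)=\big(1+\operatorname{Tr}[\hat\omega(o)\hat X_\gamma]\big)P_0(do),
$$

as used in the main text. Inputs and POVMs depend measurably on earlier outcomes, so these densities can be chosen jointly measurable, as usual for probability kernels. Any private randomness of the scheme is included in the record. It has the same law under every channel and leaves the likelihood ratios unchanged.

## S2. Proof of Theorem 2

We use that the ball $|\gamma|^2\le v$ in $\mathbb C^n$ has volume $(\pi v)^n/n!$.

### A. Channels of fixed width

The derivation of Eq. (8) used only the channels (3). Bounding the Gaussian density by its maximum gives

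$$
\Pr[|\gamma|^2<s]\le\frac{(s/t)^n}{n!}\le\frac1{8!}.
$$

By Eq. (9) and $t\le\kappa$, the probability in Eq. (8) is therefore at least $0.4999$. Since $0.4999\times0.98^2/48>0.01$, part (a) follows.

For comparison, set $s=2\sigma^2$ and $t=0.99\kappa$. The condition stated in Ref. [4] becomes $s\le\max\{1-2t,\sqrt{1+t^2}-t\}$, which is equivalent to $s^2+2st\le1$. The condition $s\le t$ is used in the proof there, although it is not listed in the statement. Some such condition is necessary. For fixed $s$ and small enough $\kappa$, answering $\lambda_0(\beta)$ succeeds on every channel (3) with no samples.

### B. The optimal exponent

Let $s\to0$ in Eq. (8), and bound the Gaussian density by its minimum on the ball $|\gamma|^2\le\kappa n$. For every $t>0$ this gives

$$
N\ge0.02\,\epsilon^{-2}(1+2t)^n\,\frac{(\kappa n/t)^n}{n!}\,e^{-\kappa n/t}.
$$

Choose $t=\kappa/(1-2\kappa)$, so that $\kappa/t=1-2\kappa=(1+2t)^{-1}$. The right side becomes $0.02\,\epsilon^{-2}e^{2\kappa n}\,n^ne^{-n}/n!$. Part (b) follows from $n!\le e\sqrt n\,n^ne^{-n}$.

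### C. Inputs with positive partial transpose

Let $\hat\rho$ be a state of an ancilla $A$ and the probe, whose partial transpose on the probe is positive. Run the circuit of Lemma 1 on this partially transposed state, using its probe part as the idler and leaving $A$ untouched. The result is a state $\hat\Omega_\rho$ on $RAB$. For every bounded $\hat O$ on $A$, the computation leading to Eq. (6) gives

$$
\operatorname{Tr}\big[\hat\Omega_\rho\,\hat D(c\gamma^*)\otimes\hat O\otimes\hat D(\beta)\big]
=e^{-|\gamma|^2/(2t)}\,e^{-|\beta-\gamma|^2/s}\operatorname{Tr}\big[\hat\rho\,\hat O\otimes\hat D(\beta)\big].
$$

Hence $(\mathcal I_A\otimes\Lambda_\gamma)(\hat\rho)=\operatorname{Tr}_R[\hat\Omega_\rho(1+\hat X_\gamma)]$, with the same operators $\hat X_\gamma$. The proof of Theorem 1 now applies with $AB$ in place of $B$, which proves part (c). ∎
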